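\documentclass{article}
\usepackage[left=3cm,right=3.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\calc}{\mathcal{C}}
\newcommand{\Sparse}{\textsc{Sparse}}
\newcommand{\Dense}{\textsc{Dense}}
\newcommand{\size}{\mathrm{size}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\err}{\mathrm{err}}

\begin{document}
\title{\Large A constant-factor approximation algorithm for the capacitated minimum sum of radii problem in quasi-polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the capacitated minimum sum of radii problem, $n$ points of a metric space must be split into at most $k$ clusters of at most $U$ points each, and the sum of the cluster radii is to be minimized. Without capacities, the problem has a PTAS. With capacities, all known constant-factor approximation algorithms for general metrics need time exponential in $k$.

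We give a randomized $O(1)$-approximation algorithm that runs in time $n^{(\log n)^{O(1)}}$ for all $k$ and $U$. It violates neither the capacities nor the bound on the number of clusters, and it also applies to the sum of diameters. Since any ratio below $2$ is $\mathsf{NP}$-hard to achieve, a constant is the best one can expect in this running time. The main ingredient is a local search that calls itself recursively to nearly logarithmic depth, yet loses a constant factor on each optimal cluster only a constant number of times. Whether polynomial time is possible remains open.
\end{abstract}

\section{Introduction.}

Many applications of clustering limit the size of a cluster, since a server, a school or a warehouse can handle only so many clients. We study such limits for the objective of minimizing the sum of the cluster radii. In \textsc{Capacitated Minimum Sum of Radii} we are given a set $X$ of $n$ points with a metric $d$, and integers $k$ and $U$ with $kU\ge n$. We select at most $k$ centers from $X$ and assign every point to a center, at most $U$ points to each. The radius of a center is its largest distance to a point assigned to it, and we minimize the sum of these radii. In \textsc{Capacitated Minimum Sum of Diameters} we pay the diameters of the clusters instead.

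Without capacities the problem is now well understood. Buchem, Ettmayr, Rosado and Wiese~\cite{BERW} gave a $(3+\epsilon)$-approximation that allows outliers, and a $(3.5+\epsilon)$-approximation for very general \emph{lower} bounds on the clusters. Recently, Grandoni, Gupta and Yadav~\cite{GGY} found a PTAS, and Feng et al.~\cite{FengOut} found one for the case with outliers. These algorithms exploit that many clusters lying close together can be replaced by one ball. For example, the algorithm in~\cite{BERW} opens a single cluster for each connected component of tight balls.

\emph{Upper} bounds forbid this step, and Buchem et al.\ point out that no polynomial time $O(1)$-approximation is known for them. Work on capacities has instead taken $k$ as a parameter, which led to the ratios $28$~\cite{IV}, $4+\epsilon$~\cite{BLS}, $3+\epsilon$~\cite{JKY,FG} and finally $2$~\cite{FengCap}. All these algorithms need time exponential in $k$, and $k$ can be linear in $n$. Tree embeddings~\cite{FRT} avoid this dependence but lose a factor of $O(\log n)$. On the other side, it is $\mathsf{NP}$-hard to achieve a ratio of $2-\epsilon$~\cite{FengCap}. It was thus unclear whether the right ratio for unbounded $k$ is a constant at all.

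\subsection{Our contribution.}

We show that a constant ratio is achievable in quasi-polynomial time; see Table~\ref{tab:results}.

\begin{thm}\label{thm:main}
There is a randomized algorithm with running time $n^{(\log n)^{O(1)}}$ that computes, with high probability, an $O(1)$-approximation for \textsc{Capacitated Minimum Sum of Radii} and for \textsc{Capacitated Minimum Sum of Diameters}, in any metric and for all $k$ and $U$.
\end{thm}

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|}\hline
ratio & running time & reference\\\hline
$28$, \ $4+\epsilon$, \ $3+\epsilon$ & $f(k,\epsilon)\cdot n^{O(1)}$ & \cite{IV}, \cite{BLS}, \cite{JKY,FG}\\
$2$ & $2^{O(k^4\log(2k))}\cdot n^{O(1)}$ & \cite{FengCap}\\
$\boldsymbol{O(1)}$ & $\boldsymbol{n^{(\log n)^{O(1)}}}$ & Theorem~\ref{thm:main}\\\hline
\end{tabular}
\caption{\label{tab:results}Constant-factor approximations for uniform capacities in general metrics.}
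\end{table}

In particular, super-constant ratios are not $\mathsf{NP}$-hard to achieve, unless $\mathsf{NP}$ has randomized quasi-polynomial time algorithms. We do not reach polynomial time, so the question from~\cite{BERW} stays open in its literal form. Our constants are very large, and we make no attempt to reduce them.

We work with connected components, as in~\cite{BERW}, but a component with $z$ points now turns into $\lceil z/U\rceil$ clusters. The bound $k$ becomes a bound on the total unused capacity of the components, which we call their \emph{waste}. Spare capacity may have to be collected along a tree, as in the $k$-MST problem, and such trees can be nested over many distance scales.

In a region where the optimal cost is at most polylogarithmic times the diameter, a random partition cuts few optimal clusters, and we guess them as Gibson et al.~\cite{Gibson} do. Without capacities every region is sparse in this sense. With capacities there are dense regions, and there a random partition loses a logarithmic factor. We treat them by local search. A move re-solves a small cell recursively and connects the clusters cut by its boundary to a root. The partition into cells then appears only in the analysis, where it may depend on the optimal solution.

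The main difficulty is that a cell can again contain dense regions. Local search loses a constant factor, which we cannot afford at each level of the recursion. We therefore keep two accounts. Cost that was produced inside a smaller dense region is \emph{deep}, and we lose only a factor of $1+1/\log n$ on it. The remaining cost is \emph{bare}. We lose a constant factor on it, and afterwards it is deep. An exponential potential controls both accounts and lets us meet the bound on the waste exactly. The search can get stuck if it creates deep cost where the optimal solution is dense. In that case we refine the places where it did so and restart, and we show that polylogarithmically many restarts suffice.

\subsection{Other related work.}

The first constant ratio without capacities is due to Charikar and Panigrahy~\cite{CP}, and Ahmadian and Swamy~\cite{AS} treated lower bounds and outliers. For non-uniform capacities, which we do not consider, there is a $3$-approximation in time $2^{O(k^2)}n^{O(1)}$~\cite{FengCap}. Bagheri Nezhad et al.~\cite{BBC} give polynomial time constant-factor approximations under fairness constraints.

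We use several known tools. Cutting a tree into groups along an Euler tour is standard, see~\cite{GW}. Carving balls with exponential radii follows Bartal~\cite{Bartal}. Separate treatment of sparse and dense regions appears in the work of Bartal, Gottlieb and Krauthgamer on the TSP~\cite{BGK}. Local search on a reweighted objective goes back to Khanna et al.~\cite{KMSV}, and exponential potentials are common for packing problems~\cite{PST}. We merge balls as in the ball construction of Jerrard~\cite{Jerrard} and Sandier~\cite{Sandier}, and we pack moves by region growing in the style of Awerbuch and Peleg~\cite{AP}.

\section{$O(1)$-approximation algorithm.}

A \emph{cluster} is a nonempty set $C$ of at most $U$ points. We fix a point $x_C\in C$ and write $r_C$ for the diameter of $C$. With $x_C$ as its center, $C$ has radius at most $r_C$, and no center achieves less than $r_C/2$. So it suffices to approximate the optimal sum of diameters, which we denote by $\OPT$. We assume that $U\le n$, that $n$ is sufficiently large, and that $\OPT>0$, which is easy to test. To \emph{guess} a value means to try all possibilities.

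We guess the largest optimal diameter $r_{\max}$ and replace each distance $d(u,v)$ with $u\ne v$ by $\lceil n\,d(u,v)/r_{\max}\rceil$, truncated to $[1,n^3]$. This is a metric, and its optimum is at most $2n\cdot\OPT/r_{\max}\le 2n^2$. An $O(1)$-approximation for it uses no distance that was truncated from above, so it is an $O(1)$-approximation for the original metric. Hence we assume that distances are integers in $[1,n^3]$ and that $\OPT\le 2n^2$. We write $B(x,r)$ for closed balls.

We compute a relaxed kind of solution. Let $\langle z\rangle:=(-z)\bmod U$, and note that this function is subadditive.

\begin{defn}
A \emph{layout} of a set $S$ consists of \emph{pools} $(x,r)$, where $x$ is a point and $r\ge0$ is an integer, of \emph{edges} between points, and of an assignment of each $u\in S$ to a pool $(x,r)$ with $u\in B(x,r)$. An edge has its length as its fixed cost. A pool has fixed cost $r$, and each point assigned to it costs another $r/U$. The \emph{components} are those of the graph formed by the edges. The \emph{load} of a component is the number of points assigned to pools centered in it, and its \emph{waste} is $\langle\text{load}\rangle$. The waste of the layout is the sum over its components.
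\end{defn}

Pools and edges are called \emph{objects}. We view an edge $xy$ as having center $x$ and radius $d(x,y)$, so every object has a ball. Non-integral radii of pools are rounded down. For a family $\calc$ of disjoint clusters let $w(\calc):=\sum_{C\in\calc}(U-|C|)$.

\begin{lem}\label{lem:round}
A layout of $X$ with waste at most $kU-n$ can be turned into at most $k$ clusters whose diameters sum to at most four times its cost.
\end{lem}
\begin{proof}
In each component, list the points pool by pool along an Euler tour of a doubled spanning tree, and cut the list into blocks of $U$ points, the last one possibly smaller. This gives $(n+\text{waste})/U\le k$ blocks. The diameter of a block is at most the length of its part of the tour plus twice the largest radius of its pools. A pool with $z$ points meets at most $2+z/U$ blocks.
\end{proof}

We use the parameters
\begin{gather*}
\lambda=\lceil\log_2n\rceil,\quad \eta=\lambda^{-30},\quad M_0=\eta^{-5},\quad M_1=\eta^{-7},\quad M^+=\eta^{-8},\quad M_2=\eta^{-10},\\
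F=M_2^{100},\qquad s_j=F^j,\qquad t_j=10^3\lambda s_j .
\end{gather*}
There are at most $\lambda$ relevant \emph{levels} $j$. We also use constants $c_1,c_2,G,K,\gamma_0,\gamma_1,\gamma_2$, each sufficiently large in terms of the previous ones. Our random partitions come from the next lemma.

\begin{lem}\label{lem:carve}
Let $N\ge2$ and $h>0$. Points $y_1,y_2,\dots$ take turns, and $y_i$ removes all remaining points within distance $a_i+h_i\xi_i$. Here $a_i\ge0$, $h_i\ge h$, and the $\xi_i$ are independent standard exponential variables, each conditioned on an event of probability at least $1-1/N$. Let $A$ be a set of diameter $\delta\le h/10$ that at most $N$ of the $y_i$ can reach. Then the expected number of turns that split the remainder of $A$ is at most $5\delta/h$.
\end{lem}
\begin{proof}
A turn touches the remainder of $A$ if $\xi_i\ge z$, for some $z\ge0$, and it can split it only if $\xi_i\le z+\delta/h$. So it touches with probability at least $e^{-z}-1/N$ and splits with probability at most $2e^{-z}\delta/h$. All touching turns but one are splits. Hence the expectation $x$ satisfies $x\le(2\delta/h)(x+2)$.
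\end{proof}

For each $\sigma\in\{t_j,s_j/2\}$ we apply the lemma to all points of $X$, with $a_i=0$, $h_i=\sigma/(2\lambda)$ and the condition $\xi_i\le\lambda$. We sample a list $\mathcal L(\sigma)$ of polynomially many such partitions. Their parts have diameter at most $\sigma$. By Hoeffding's inequality, with high probability,
\begin{equation}\label{eq:list}
\text{each ball of radius $r\le\sigma/(40\lambda)$ meets on average at most $1+40\lambda r/\sigma$ parts.}
\end{equation}
We assume~\eqref{eq:list} from now on. The rest of the algorithm is deterministic.

\begin{defn}
Let $\calc$ be a family of disjoint clusters, and let $\mu$ give weight $r_C/|C|$ to each point of each $C\in\calc$. For $j\ge1$, a point $y$ is \emph{$j$-dense} if $\mu(B(y,s_j))\ge F^3s_j$. A cluster $C$ is \emph{$j$-rich} if $r_C\le s_j$ and some $j$-dense point is within distance $3s_j$ of $C$. Let $Y_j$ be a maximal set of $j$-dense points with disjoint balls $B(y,s_j)$, let $Y_0:=\emptyset$, and let $P_j(\rho):=\bigcup_{y\in Y_j}B(y,\rho s_j)$.
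\end{defn}

Thus $s_j|Y_j|\le\mu(X)/F^3$, the set $P_j(2)$ contains all $j$-dense points, and for a $j$-rich cluster we have $B(x_C,r_C)\subseteq B(y,7s_j)$ for some $y\in Y_j$.

The algorithm consists of two routines that call each other and return lists of layouts. The routine $\Dense_j$ receives a set $S$ of diameter at most $t_j$, a nonempty set $J_0\subseteq S$ and a number $m$. For $J\subseteq S$, let $\mathrm{cov}_\sigma(J)$ be the least number of sets of diameter at most $\sigma$ that cover $J$. Let $\size(J):=\sum_\sigma\sigma\cdot\mathrm{cov}_\sigma(J)$, summed over the powers of two in $[1/2,2t_j]$. We prove the following lemma in Section~\ref{sec:dense}.

\begin{lem}\label{lem:dense}
Let $\calc$ be a family of disjoint clusters in $S$, let $S_0$ be the set of remaining points of $S$, and let $m\le|S_0|$. Let $\calc'$ consist of the clusters that are rich at some level below $j$, and define
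\[
B_0:=\frac1U\Big(mt_j+\sum_{u\in S_0}d(u,J_0)\Big)+\size(J_0)+Ft_j,\qquad
B:=\gamma_0B_0+\gamma_1\sum_{C\in\calc\setminus\calc'}r_C+\gamma_2\sum_{C\in\calc'}r_C .
\]
Then $\Dense_j(S,J_0,m)$ returns a layout of all but $m$ points of $S$ with cost at most $(1+1/\lambda)^jB-Ft_j$, in which $J_0$ lies in one component and the other components have total waste at most $w(\calc)$.
\end{lem}

An output of $\Dense_j$, together with a fictitious \emph{token} of cost $Ft_j$, is called a \emph{spot}. Its center is a point $z\in J_0$. Its ball $B(z,2t_j)$ contains the balls of all its objects. In a layout, the cost of the spots (with their tokens) is \emph{deep}, and the other objects and their cost are \emph{bare}.

The routine $\Sparse_i$ receives a set $Q$ and a set $\Pi$ of \emph{portals}. A portal $\pi=(x_\pi,r_\pi,n_\pi)$ is a pool of the caller with $n_\pi$ places reserved for $Q$. A layout may assign up to $n_\pi$ points of $B(x_\pi,r_\pi)$ to it for free. These points count towards the load of the component of $x_\pi$, and $n_\pi$ is subtracted from that load.

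If $j_0<i$ is the lowest level at which $C$ is rich, let $\gamma(C):=\gamma_1$, and let $q_C$ be the probability that $C\subseteq P_j(\rho_j)$ for some $j_0<j<i$, where the $\rho_j$ are independent and uniform in $[2,3]$. Only levels at which $C$ is rich contribute to $q_C$. If $C$ is not rich below $i$, let $\gamma(C):=\gamma_0$ and $q_C:=0$. We prove the next lemma in Section~\ref{sec:sparse}.

\begin{lem}\label{lem:sparse}
Let $\calc$ be a family of disjoint clusters and $i\ge1$. Let $Q$ have diameter at most $t_i$, and let the points within distance $4s_{i-1}$ of $Q$ have $\mu$-weight at most $F^3t_i$. Let $\calc_Q$ be the clusters contained in $Q$. Suppose that $|\Pi|\le F$ and that the other points of $Q$ are allotted to portals, where $\pi$ gets $n_\pi$ points from $B(x_\pi,r_\pi/2)$. Then there is a distribution over outputs of $\Sparse_i(Q,\Pi)$ with waste at most $w(\calc_Q)$ such that
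\begin{align*}
\mathbb E[\text{deep cost}]&\le\sum_{C\in\calc_Q}r_C\big((1+1/\lambda)^{i-1}\gamma_2\,q_C+O(1)\,\gamma(C)(1-q_C)\big)+\err,\\
\mathbb E[\text{bare cost}]&\le O(1)\sum_{C\in\calc_Q}r_C(1-q_C)+\err,\\
\err&=O(\gamma_2)\Big(\lambda\eta\,\mu(Q)+F^2\sum_{j<i}s_j|Y_j(Q)|+t^*\sum_{\pi\in\Pi}n_\pi/U\Big).
\end{align*}
Here the hidden constants are absolute, $Y_j(Q)$ is the set of points of $Y_j$ within distance $7s_j$ of $Q$, and $t^*$ is the largest $t_j$ with $j<i$ and $Y_j(Q)\ne\emptyset$ (or $0$ if there is none).
\end{lem}

The two lemmas are proved by a joint induction: $\Sparse_i$ calls only routines of lower levels, and $\Dense_j$ calls only $\Sparse_i$ with $i\le j$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Call $\Sparse_i(X,\emptyset)$ for the least $i\ge1$ with $t_i\ge n^3$, and apply Lemma~\ref{lem:sparse} to an optimal clustering. Since $\sum_js_j|Y_j|\le\lambda\cdot\OPT/F^3$, some output has waste at most $kU-n$ and cost $O(\OPT)$. Lemma~\ref{lem:round} turns it into a clustering. Every call performs $n^{\lambda^{O(1)}}$ operations and recursive calls, and the recursion has depth $O(\lambda)$.
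\end{proof}

\subsection{\label{sec:sparse}Computing layouts for sparse regions.}

The routine $\Sparse_0$ handles a single point. If exactly one place is reserved and its portal contains the point, it assigns the point there. If no place is reserved, it opens a pool of radius $0$. For $i=j+1\ge1$, the routine $\Sparse_i(Q,\Pi)$ guesses the following.
\begin{enumerate}[noitemsep]
\item A set $P$, the intersection of $Q$ with a union of at most $F^{10}$ balls ($P=\emptyset$ if $j=0$). A partition from $\mathcal L(t_j)$ splits $P$ into \emph{dense children}, and one from $\mathcal L(s_j/2)$ splits $Q\setminus P$ into \emph{sparse children}.
\item At most $F^{10}$ new pools with numbers $n_\pi\le U$. They become additional portals.
\item A set $J^*\subseteq P$ of at most $F^{10}$ points that meets every dense child, and a set of \emph{linked} portals, all with $r_\pi<2t_j$.
\end{enumerate}
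It buys the new pools, an edge from each linked portal to the nearest point of $J^*$, and a star on one point of $J^*$ from each dense child. Then it distributes the places of the portals among the children. A sparse child is solved by $\Sparse_j$. A dense child $S$ may get places from portals with $r_\pi\ge2t_j$ that contain $S$. If it gets $m$ of them, we call $\Dense_j(S,J^*\cap S,m)$ and put the $m$ omitted points there. It may also get places from linked portals. These stay empty, and we subtract them from the load of the component of $J^*\cap S$ when computing the waste of the child.

The set $J^*$ and all linked portals lie in one component. By subadditivity, the waste of the union is therefore at most the sum of the wastes of the children plus $\langle n_\pi\rangle$ for each new pool. A dynamic program over the children keeps one layout for each combination of places used, this bound on the waste, deep cost and bare cost. Costs are multiples of $1/U$, so there are $n^{\lambda^{O(1)}}$ combinations. Note that a portal with $r_\pi\ge2t_{i-1}$ always receives exactly $n_\pi$ points.

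\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
We describe random guesses for all nested calls of $\Sparse$. A cluster of $\calc_Q$ is \emph{pending} until it becomes a portal. In a call of level $j+1$ we obtain $P$ from $P_j(\rho)$ with a fresh uniform $\rho\in[2,3]$, and we draw both partitions uniformly. Each pending cluster that is split or has $r_C>s_j$ becomes the portal $(x_C,2r_C,|C|)$, and its points are allotted to it. Places are distributed according to the allotted points. We link the portals with $r_\pi<2t_j$ that have allotted points in $P$. The other portals contain every dense child in which they have such a point. For each dense child $S$ we put into $J^*$ one point of each nonempty set $B(y,3s_j)\cap S$ with $y\in Y_j$. We also put in one allotted point in $S$, if there is one, for each linked portal that belongs to $\Pi$ or comes from a cluster with $r_C\le s_j$.

\emph{The guesses are valid.} A sparse child has diameter at most $s_j/2$ and contains no $j$-dense point, so the bounds on diameter and weight pass to the next level. Hence a call involves at most $t_{j+1}/s_j$ points of $Y_j$. By~\eqref{eq:list} it has in expectation $O(\lambda F)$ nonempty sets $B(y,3s_j)\cap S$ and $O(\lambda^2F^4)$ new portals. We condition each call on these numbers being at most $F^2$ and $F^5$, which has probability at least $1-\eta$ and implies $|J^*|\le F^{10}$. The cost is a sum over calls, and a call has at most $\lambda$ ancestors. So the conditioning multiplies expected costs by at most $1+O(\lambda\eta)$, which $\err$ absorbs, and we ignore it below.

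\emph{Waste.} Apply Lemma~\ref{lem:dense} to a dense child with its family $\calc''$ of pending clusters. After subtracting the empty places, the total load is $\sum_{C\in\calc''}|C|$. So the waste of the child is congruent to $w(\calc'')$ modulo $U$. It is smaller than $w(\calc'')+U$, and hence at most $w(\calc'')$. Summing up gives waste at most $w(\calc_Q)$.

\emph{Cost.} Consider the intersection of $Q$ with a ball of radius $r\le t_j$. By~\eqref{eq:list} and the choice of $\rho$, calls of level above $j+1$ split it $O(\lambda r/s_{j+1})$ times in expectation. If $r\le7s_j$, the expected number of dense children of level $j$ that meet it is $O(1)$, and it is $O(r/s_j)$ if we count them only when the set is split. We now bound our purchases and the terms $B$ of the dense children. Since $(1+1/\lambda)^j\le e$, that factor matters only for the terms with $\gamma_2$.

Each $y\in Y_j(Q)$ accounts for $O(1)$ dense children in expectation. For each of them it pays $O(Ft_j)$ for the token, the star edge, the points of $J^*$ that stem from $y$ or from $\Pi$, and the edges of portals of $\Pi$. A point allotted to $\Pi$ adds at most $2t^*/U$ to $B_0$. All of this is within $\err$.

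Now fix $C\in\calc_Q$ and let $r=r_C$. If $C$ becomes a portal, its pool costs at most $4r$. Each of its points lies in at most one dense child and adds $O(r/U)$ to $B_0$ there. Indeed, if $r\ge t_j$ it adds at most $2t_j/U$, and otherwise its distance to $J_0$ is at most $6r$. There is at most one level with $s_j<r<t_j$, and the edges of the portal at this level have expected length $O(r)$. So far the cost is $O(r)$ bare and $O(\gamma_0r)$ deep. At a level with $r\le s_j$, the cluster can meet a dense child only if it is $j$-rich. This settles the clusters that are not rich below $i$.

Otherwise let $j_0$ be the lowest level at which $C$ is rich. With probability at most $q_C$, it enters a dense child of level above $j_0$ as a pending cluster and adds at most $\gamma_2r$ to $B$. With probability at most $1-q_C$, it is pending in a call of level $j_0+1$. If it then enters a dense child, it adds $\gamma_1r$, because passing to a subfamily makes no cluster rich. If it becomes a portal, it causes the cost above, and in addition $O(s_{j_0})$ for its point of $J^*$ and its edge in each dense child of level $j_0$ that it meets. (Scales $\sigma\ge6s_j$ in $\size$ are already paid by $Y_j$.) This is $O(r)$ in expectation. Splits of $C$ in earlier calls add only $O(\lambda r/F)$ to these terms.

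It remains to pay for the points of $J^*$ that $C$ creates at levels $j>j_0$. We have $C\subseteq B(y,7s_{j_0})$ for some $y\in Y_{j_0}(Q)$. The edge and the scales $\sigma\le14s_{j_0}$ cost $O(s_{j_0})$ per child, which is $O(rs_{j_0}/s_j)=O(r/F)$ in expectation. At larger scales all such points in $B(y,7s_{j_0})$ share one covering set. This costs $O(s_j)$ per child, and only if the ball is split, so $O(s_{j_0})$ per level in expectation. Both terms are within $\err$.
\end{proof}

\section{\label{sec:dense}Local search for dense regions.}

In this section we describe $\Dense_j(S,J_0,m)$ and prove Lemma~\ref{lem:dense}. We write $t=t_j$, and all points and balls are taken in $S$. We guess $w^*:=w(\calc)$ and $B$, and we set $\beta:=B/\lambda^3$. A quantity is \emph{negligible} if it is $O(B/\lambda^{15})$. Let $p:=600$, so that $\lambda^p=M_2^2$, and let $c_1:=10^{p+10}$. In the analysis, $\mu'$ is $\mu$ plus a weight of $(1+d(u,J_0))/U$ on each $u\in S_0$. The added weight is $O(B_0)$, and $\mu'(S)=O(B)$.

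We often enlarge a set $T$ one point at a time. The \emph{length} $\len(x)$ of a new point is its distance to the set at the time it is added. By following these distances back to $T$, we see:
\begin{equation}\label{eq:len}
\parbox{.85\textwidth}{if $B(u,\sigma)$ misses $T$ and $B(u,\sigma/2)$ contains a new point, then the new points in $B(u,\sigma)$ have total length at least $\sigma/2$.}
\end{equation}

\subsection{States and moves.}

The routine works in rounds, each with a fixed set $J\supseteq J_0$. Initially $J=J_0$. The \emph{skeleton} of $J$ has, for each power of two $\sigma\in[1/2,2t]$, a pool of radius $4\sigma$ at each point of a $\sigma$-net of $J$, with an edge to the nearest point of the next net. It is connected and has fixed cost $O(\size(J))$. Every ball $B(x,r)$ lies in one of its pools of radius $O(r+d(x,J))$.

A \emph{state} is a layout of $S$ that consists of the skeleton and of the following.
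\begin{itemize}[noitemsep]
\item \emph{Hubs.} A hub is a set of objects, all of which are joined to $J$ by edges of the hub.
\item \emph{Legs.} A leg is an edge from some point, its \emph{tail}, to a hub or to the skeleton.
\item \emph{Regular objects.} Each of them is bare or belongs to a spot.
\end{itemize}
Let $w$ be the waste of the components that miss $J$, let $a$ be the deep cost, and let $b$ be the cost of the bare regular objects. Let $h$ be the fixed cost of the hubs. Let $\ell$ be the length of the legs plus the cost of the points in pools of hubs or of the skeleton. Define
\[
E:=Kb+\ell+2Kh .
\]
After each move we keep only one leg per tail. If the fixed cost of a hub exceeds its contribution to $\ell$, we declare the hub and its legs to be bare regular objects. Neither step increases $w$, $a$ or $E$. Hence $h\le\ell$, and with $\kappa:=1/(2K+1)$ we get
\begin{equation}\label{eq:kappa}
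Kb/4+\ell\ge\kappa E .
\end{equation}

Let $g(z):=d(z,J)/100$, and let $a(z)$ be the cost of the spots centered in $B(z,g(z))$. We allow only states that obey the \emph{cap} $a(z)\le M^+g(z)$ for all $z$. Because of its token, a spot centered at $z$ then has radius at most $2M^+g(z)/F$. Define
\[
Z:=\{z: a(z)>M_0\,g(z)\}\qquad\text{and}\qquad Z_i:=\bigcup_{z\in Z}B(z,i\cdot g(z)).
\]
Since $g$ is $\frac1{100}$-Lipschitz,
\begin{equation}\label{eq:cap}
\parbox{.85\textwidth}{if $x\notin Z_3$, then adding spots of total cost at most $M^+g(x)/2$ with centers in $B(x,g(x)/2)$ preserves the cap.}
\end{equation}

In each round we guess two integers $a^*,E^*=O(B)$ and use the potential
\[
\Psi:=w+\exp\Big(\frac{a-a^*-5\beta}{\beta}\Big)+\exp\Big(\frac{E-(E^*+5\beta)/\kappa}{\beta}\Big).
\]
We start with a bare pool of radius $0$ at every point. We apply moves that decrease $\Psi$ and obey the cap, until $\Psi<w^*+1$ or there is no such move. Throughout, $\Psi\le n^2+2$, so
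\begin{equation}\label{eq:budget}
a\le a^*+O(B/\lambda^2)\qquad\text{and}\qquad E\le E^*/\kappa+O(B/\lambda^2).
\end{equation}
The triple $(w,a,E)$ takes polynomially many values, so there are polynomially many moves.\footnote{The decreases that our analysis guarantees are at least $2^{-\lambda^{O(1)}}$, so it suffices to evaluate exponentials with $\lambda^{O(1)}$ bits.} Let $\theta_a$ and $\theta_E$ be the partial derivatives of $\Psi$ at the current state, and let $\theta:=\theta_a+\theta_E$.

\begin{defn}
A \emph{candidate} has a \emph{base} $x$, a \emph{scale} $D$, a \emph{width} $\rho\le10^4D$ and a \emph{cell} $Q\subseteq B(x,\rho)$. Here $D\in[10^{-8}/c_1,t/c_1]$ is a power of two, $\rho\in\{0,1,2,4,\dots\}$, and $Q$ is given by a Boolean formula of size at most $M_2^{30}$ over balls. The candidate may use \emph{virtual pools} $(x,\sigma)$ for $\sigma=2^i10^5D\le10^6t$ with $i\ge0$. The \emph{price} of such a pool is $c_2\sigma$. An edge to it from a point of $B(x,\sigma)$ is charged this price, and a point assigned to it is charged the price divided by $U$. The price of a real pool is its radius. The candidate further consists of
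\begin{enumerate}[noitemsep]
\item at most $M_2^{30}$ new objects: a connected \emph{local hub}, possibly empty, with an edge to a virtual pool; bare pools and edges; and legs to the local hub or to virtual pools,
\item portals $\Pi$ on its new and virtual pools, and its \emph{content}, an output of $\Sparse_i(Q,\Pi)$. Here $i=0$ if $|Q|=1$, and otherwise $i\ge1$ is least with $t_i\ge2\cdot10^4D$. The content either keeps its spots or is declared entirely bare.
\end{enumerate}
A regular object of the state is \emph{cut} if its ball meets both $Q$ and $S\setminus Q$. A cut object of radius $r$ is \emph{dissolvable} if its ball lies in a virtual or local hub pool of price at most $Kr/10$. We require that the centers of all other cut objects and of all new bare pools are joined to tails of new legs by new bare edges.
\end{defn}

There are $n^{\lambda^{O(1)}}$ candidates. A \emph{trunk} for a set of candidates is a hub such that each of their virtual pools lies in a pool of the trunk or of the skeleton whose radius is at most its price. We \emph{apply} candidates with disjoint cells along a trunk as follows.
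\begin{itemize}[noitemsep]
\item Delete the regular objects and tokens whose balls lie in a cell, and the legs whose tails do.
\item Delete each dissolvable object, move its points to the pool that contains its ball, and connect its center (both endpoints, for an edge) to that pool by legs.
\item Add the trunk and the new objects, with real pools in place of the virtual ones. The trunk and the local hubs form one hub. Add the contents, and reassign the points of the cells accordingly.
\end{itemize}

The \emph{nominal changes} $\Delta a$ and $\Delta E$ of a candidate use the weights in the definitions of $a$ and $E$. They add the cost of its new objects, of the places of its portals, and of its content. They subtract the current cost of the points of $Q$ and of everything deleted in the first step. They also subtract $Kr/2$ for each dissolvable bare object of radius $r$ centered in $Q$. Its \emph{volume} $\vol$ is the sum of the absolute values of all these terms. We attribute the waste of each component to one of its points, and let $\Delta w$ be the waste of the content minus the waste attributed to $Q$. The \emph{value} of the candidate is
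\[
\val:=-\Delta w-\theta_a\Delta a-\theta_E\Delta E-\eta\theta\cdot\vol .
\]

\begin{lem}\label{lem:apply}
Apply candidates with disjoint cells along a trunk. Let $e$ be $2K$ times the sum of the fixed cost of the trunk and the cost of the dissolved deep objects. If $e+\sum\vol\le\eta\beta$, then $\Psi$ decreases by at least $\sum\val-2\theta e$.
\end{lem}
\begin{proof}
Dissolving a bare object does not increase the weighted cost of its points. Its legs cost at most $Kr/5$, and at most one candidate claims half of the saving $Kr$. So $a$ grows by at most $\sum\Delta a$, and $E$ by at most $\sum\Delta E+e$.

Every surviving old regular object whose ball meets a cell is now connected to $J$, and so are the vertices of the dissolved objects. Hence an old component that misses $J$ either avoids all cells and is unchanged, or what remains of its load is connected to $J$. Real portals are connected to $J$. Virtual portals have radius at least $2t_{i-1}$, so they are full and do not affect the waste of the content. By subadditivity, $w$ grows by at most $\sum\Delta w$. The claim follows since $\Psi$ is monotone and $\exp(y)\le1+y+y^2$ for $|y|\le1$.
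\end{proof}

A candidate is \emph{remote} if $c_1D<10^{-7}d(x,J)$. It is \emph{useful} if $\val>\eta\theta\cdot\vol$, its volume is at most $M_2^{31}t$, and its content has deep cost at most $M^+D$, and no deep cost if $x\in Z_3$. We use three kinds of moves.
\begin{enumerate}[noitemsep]
\item Apply one candidate that is not remote. For large $c_2$, the empty trunk suffices.
\item Apply a bundle of remote candidates, as computed in Section~\ref{sec:bundle}.
\item For a point $v$, add the skeleton of $\{v\}$ with an edge to $J$ as a hub, and dissolve into it all bare objects of positive radius centered at $v$.
\end{enumerate}
If no move of the third kind decreases $\Psi$, then the bare objects centered at any one point have total radius $O(t)$.

The next lemma says that the comparison with $\calc$ always offers progress, unless $\calc$ has much weight near $Z$. We prove it in Appendix~\ref{apx:tests}.

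\begin{lem}\label{lem:tests}
For every $J$ there are $a^*,E^*$ with $a^*+E^*/\kappa\le(1+1/\lambda)^{j-1}(B-\gamma_0B_0/2)$ such that the following holds. Suppose that the current state has $\Psi\ge w^*+1$ and $\mu'(Z_7)\le\eta^3B$, and that no move of the third kind decreases $\Psi$. Then there is an enlargement $T$ of $J$ for which
\begin{equation}\label{eq:short}
M_0\cdot\len(T\setminus J)+M^+\cdot\len\big((T\setminus J)\cap Z_5\big)\quad\text{is negligible,}
\end{equation}
and there are useful candidates with disjoint cells, called \emph{tests}, such that
\begin{enumerate}[label=\normalfont T\arabic*.,noitemsep]
\item their total value is at least $\theta\beta$,
\item each of them satisfies $c_1D\le\max\{d(x,T),10^{-7}\}\le2c_1D$,
\item for $\rho>0$, any ball of radius $10^p\rho$ contains the bases of at most $M_2^2$ tests of width $\rho$, and
\item tests that are not remote dissolve no deep object.
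\end{enumerate}
\end{lem}

\subsection{\label{sec:bundle}Computing an improving move.}

A remote test may be too weak to pay for its own connection to $J$. Many remote tests could share the connection given by $T$, but we know neither $T$ nor the tests. We find a substitute greedily.

We divide the useful remote candidates into $O(\lambda^3)$ classes, according to $\rho$, $D$, the power of two $g$ with $g\le g(x)<2g$, and whether $x\in Z_3$. Let $\omega:=M^+$ if $x\in Z_3$, and $\omega:=M_0$ otherwise. Each class is processed in two steps.

\emph{Packing.} If $\rho=0$, we keep the most valuable candidate for each base. Otherwise we repeat the following while some base is unblocked. Choose a point $y$, an index $0\le i\le p$, and a family $\mathcal F$ of at most $M_2^2$ candidates with disjoint cells and unblocked bases in $B(y,10^i\rho)$. The choice maximizes $\val(\mathcal F)/\lambda^i$, with ties broken towards small $i$. Keep $\mathcal F$ and block $B(y,10^{i+1}\rho)$. The kept candidates have disjoint cells.

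\emph{Bundling.} Let $\sigma_l:=10^{l+1}c_1D$ and $\tau_l:=\theta\omega\lambda^2\sigma_l$, for all $l\ge0$ with $\sigma_l\le g/100$. Since the class is remote, this includes $l=0$. The items of stage $0$ are the kept candidates. In stage $l$, while the unused items with bases in some ball of radius $\sigma_l$ have total value at least $\tau_l$, we form a \emph{bundle} from a minimal subset of them with this value. Its base is the base of one of its items. The bundles are the items of the next stage, and unused items are discarded. By induction, all bases in a bundle of stage $l$ are within distance $3\sigma_l$ of its base, and the bundle has value less than $2\tau_l$ or consists of a single candidate.

A bundle of the last stage is a move of the second kind. Its trunk has a pool of radius $4\sigma_l$ at the base of each bundle of stage $l$ inside it, including itself. Each of these bases has an edge to the base of the enclosing bundle, or to $J$ in the last stage. For large $c_2$ this is indeed a trunk, since the skeleton serves the virtual pools beyond the last stage.

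\begin{lem}\label{lem:improve}
With the values $a^*,E^*$ from Lemma~\ref{lem:tests}, if the search stops with $\Psi\ge w^*+1$, then $\mu'(Z_7)>\eta^3B$.
\end{lem}
\begin{proof}
Suppose not, and consider the tests. Note that $\eta\beta\ge\eta Ft/\lambda^3$ far exceeds $M_2^{31}t$. A test that is not remote decreases $\Psi$ by Lemma~\ref{lem:apply} and T4, and it obeys the cap by T2 and~\eqref{eq:cap}. So all tests are remote, and the tests of some class have total value $\Omega(\theta\beta/\lambda^3)$. Let $V$ consist of a nearest point of $T$ for each of their bases.

Suppose that $\rho>0$. The packing step never chooses $i=p$, since the best single candidate with $i=0$ is at least as good. By T3, the tests that an iteration newly blocks were a feasible choice with index $i+1$. So their value is at most $\lambda\cdot\val(\mathcal F)$. If there is such a test, then all bases of $\mathcal F$ are within distance $2\cdot10^p\rho+2c_1D\le0.3\,\sigma_0$ of $V$. Hence the kept candidates within distance $0.3\,\sigma_0$ of $V$ have total value $\Omega(\theta\beta/\lambda^4)=\Omega(\theta B/\lambda^7)$. This also holds for $\rho=0$.

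An item of stage $l$ that contains one of these candidates has its base within distance $0.6\,\sigma_l$ of $V$. Take a $0.4\,\sigma_l$-net of $V$. Within distance $\sigma_l$ of a net point, items of total value less than $\tau_l$ are discarded. By~\eqref{eq:len}, each net point accounts for length $\Omega(\sigma_l)$ of $T\setminus J$, and this length lies in $Z_5$ if $\omega=M^+$. By~\eqref{eq:short}, the value lost in all $O(\lambda)$ stages is $O(\lambda^3)\cdot\theta B/\lambda^{15}$. So the last stage produces a bundle. Let $x$ be its base and $v$ its value.

All its cells lie in $B(x,g/10)$, and $v=\Omega(\theta\omega\lambda^2g)$. It contains at most $v/\tau_l$ bundles of stage $l$, so its trunk costs $O(v/(\theta\lambda))$. The deep objects that it dissolves belong to spots centered in $B(x,g(x))$, so they cost at most $\omega g(x)$. Hence $\theta e=O(v/\lambda)$ in Lemma~\ref{lem:apply}. If the bundle is a single candidate, then $e=O(\omega t)$, and its volume and deep cost are bounded because it is useful. Otherwise $v<2\theta\omega\lambda^2g$, so $e=O(\omega\lambda t)$ and its volume is at most $v/(\eta\theta)<2\omega\lambda^2g/\eta$. In both cases Lemma~\ref{lem:apply} shows that $\Psi$ decreases. The bundle adds spots only if $\omega=M_0$, and then their cost is at most $M^+g/2$. So it obeys the cap by~\eqref{eq:cap}, a contradiction.
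\end{proof}

\subsection{Computing a feasible layout.}

If a round stops with $\Psi\ge w^*+1$, we choose a maximal set of points $z\in Z$ with disjoint balls $B(z,g(z))$, add them to $J$, and start a new round. We allow $\lambda^2/\eta^3$ rounds.

If a round stops with $\Psi<w^*+1$, then $w\le w^*$. While the component of $J$ has load less than $m$, we take another component with positive load. If that load is at least $U$, we join the component to $J$ by an edge. Otherwise we move its points to the largest pool of the skeleton. This does not increase $w$ and costs $O(t+mt/U)$ in total. Finally we remove $m$ points from the pools in the component of $J$, reduce all radii to at most $t$, drop all tokens, and output the layout.

\begin{proof}[Proof of Lemma~\ref{lem:dense}]
Consider the correct guesses. In an unsuccessful round $\mu'(Z_7)>\eta^3B$ by Lemma~\ref{lem:improve}, and the distance to $J$ of every point of $Z_7$ is positive and gets at least halved. This can happen $O(\lambda)$ times per point, so one of the first $O(\lambda/\eta^3)$ rounds succeeds. Each round adds points of total length at most $100a/M_0=O(B/M_0)$. If $L$ is the total added length, then~\eqref{eq:len} gives $\mathrm{cov}_\sigma(J)\le\mathrm{cov}_{\sigma/2}(J_0)+O(L/\sigma)$. So $\size(J)$ is $O(\size(J_0))$ plus a negligible term.

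By~\eqref{eq:budget}, the cost of the output plus $Ft$ is at most $a^*+E^*/\kappa+O(B_0)+O(B/\lambda^2)$, where the constant in $O(B_0)$ is absolute. For large $\gamma_0$ this is at most $(1+1/\lambda)^{j-1}B+O(B/\lambda^2)\le(1+1/\lambda)^jB$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AS} S.~Ahmadian and C.~Swamy. Approximation algorithms for clustering problems with lower bounds and outliers. ICALP 2016.
\bibitem{AP} B.~Awerbuch and D.~Peleg. Sparse partitions. FOCS 1990.
\bibitem{BBC} S.~Bagheri Nezhad, S.~Bandyapadhyay, and T.~Chen. Polynomial-time constant-approximation for fair sum-of-radii clustering. arXiv:2504.14683.
\bibitem{BLS} S.~Bandyapadhyay, W.~Lochet, and S.~Saurabh. FPT constant-approximations for capacitated clustering to minimize the sum of cluster radii. SoCG 2023.
\bibitem{Bartal} Y.~Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. FOCS 1996.
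\bibitem{BGK} Y.~Bartal, L.-A.~Gottlieb, and R.~Krauthgamer. The traveling salesman problem: low-dimensionality implies a polynomial time approximation scheme. STOC 2012.
\bibitem{BERW} M.~Buchem, K.~Ettmayr, H.~K.~K.~Rosado, and A.~Wiese. A $(3+\epsilon)$-approximation algorithm for the minimum sum of radii problem with outliers and extensions for generalized lower bounds. SODA 2024.
\bibitem{CP} M.~Charikar and R.~Panigrahy. Clustering to minimize the sum of cluster diameters. \emph{J. Comput. Syst. Sci.} 68(2), 2004.
\bibitem{FRT} J.~Fakcharoenphol, S.~Rao, and K.~Talwar. A tight bound on approximating arbitrary metrics by tree metrics. STOC 2003.
\bibitem{FengOut} H.~Feng, X.~Jin, C.~Fan, Z.~Li, J.~Huang, and Q.~Feng. Minimum sum of radii with outliers: a deterministic PTAS in $n^{O(\log(1/\varepsilon))}$ time. arXiv:2612.42237.
\bibitem{FengCap} H.~Feng, Z.~Li, C.~Fan, J.~Huang, and Q.~Feng. Optimal FPT approximations for capacitated sum of radii. arXiv:2612.36267.
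\bibitem{FG} A.~Filtser and A.~Gadekar. FPT approximations for capacitated sum of radii and diameters. arXiv preprint, 2024.
\bibitem{Gibson} M.~Gibson, G.~Kanade, E.~Krohn, I.~A.~Pirwani, and K.~Varadarajan. On metric clustering to minimize the sum of radii. \emph{Algorithmica} 57(3), 2010.
\bibitem{GW} M.~X.~Goemans and D.~P.~Williamson. A general approximation technique for constrained forest problems. \emph{SIAM J. Comput.} 24(2), 1995.
\bibitem{GGY} F.~Grandoni, A.~Gupta, and J.~Yadav. A PTAS for the minimum sum of radii problem. arXiv:2612.20647.
\bibitem{IV} T.~Inamdar and K.~Varadarajan. Capacitated sum-of-radii clustering: an FPT approximation. ESA 2020.
\bibitem{JKY} R.~Jaiswal, A.~Kumar, and J.~Yadav. FPT approximation for capacitated sum of radii. ITCS 2024.
\bibitem{Jerrard} R.~L.~Jerrard. Lower bounds for generalized Ginzburg--Landau functionals. \emph{SIAM J. Math. Anal.} 30(4), 1999.
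\bibitem{KMSV} S.~Khanna, R.~Motwani, M.~Sudan, and U.~Vazirani. On syntactic versus computational views of approximability. \emph{SIAM J. Comput.} 28(1), 1998.
\bibitem{PST} S.~A.~Plotkin, D.~B.~Shmoys, and \'E.~Tardos. Fast approximation algorithms for fractional packing and covering problems. \emph{Math. Oper. Res.} 20(2), 1995.
\bibitem{Sandier} E.~Sandier. Lower bounds for the energy of unit vector fields and applications. \emph{J. Funct. Anal.} 152(2), 1998.
\end{thebibliography}

\appendix

\section{\label{apx:tests}Proof of Lemma~\ref{lem:tests}}

We partition $S$ into cells and let each cell propose to replace the current state by $\calc$. The partition comes from the following lemma, which we prove in Appendix~\ref{apx:partition}. For a nonempty set $T\subseteq S$ let $D(x):=\max\{d(x,T),10^{-7}\}/c_1$. A ball $B(x,r)$ is \emph{tiny} if $r\le D(x)/M_2^{10}$. A cell with base $x$ uses the virtual pools of the scale obtained by rounding $D(x)$ down to a power of two.

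\begin{lem}\label{lem:partition}
We are given \emph{primary} balls of total radius $W$ and \emph{covered} balls of total radius $W'$. Each covered ball lies in a tiny primary ball of at least its own radius. Suppose that for each $x$, the given balls of radius at most $2D(x)$ centered in $B(x,10^{p+7}D(x))$ have total radius $O(M_2D(x))$. Then there is a random partition of $S$ into cells, with bases, widths and local hubs as allowed for candidates and satisfying T3, and there are numbers $s(u)\in[D(u)/M_2^2,D(u)]$, such that the following holds.
\begin{enumerate}[label=\normalfont P\arabic*.,noitemsep]
\item For $u\in Q$ and $s(u)\le r\le10t$, the cell $Q$ has a virtual or local hub pool of price $O(r)$ that contains $B(u,r)$ within half its radius. Local hub pools have radius $\Omega(D/M_2^2)$, before rounding.
\item A given ball that is cut by $Q$ either has radius $\Omega(s(u))$ for one of its points $u\in Q$, or it is \emph{tied}: its center is joined by bare edges of $Q$ to a leg of $Q$. Covered balls that are cut are tied. A cell has at most $M_2^{20}$ tied balls, edges, legs and hub objects, each of size $O(D)$.
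\item Summed over all cells, the legs have expected cost $O(W)$. The expected sum of the fixed cost of the local hubs, the length of the bare edges, and the radii of the tied balls is at most $W/100+O(\eta W')$.
\item A tiny primary ball meets $1+O(\eta)$ cells in expectation.
\end{enumerate}
The hidden constants do not depend on $K,\gamma_0,\gamma_1,\gamma_2$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:tests}]
\textbf{The set $T$.} To \emph{close} a set for a measure $\nu$ and a threshold $M$, we repeatedly add a point $x$ whose distance $\delta>0$ to the current set satisfies $\nu(B(x,\delta/100))>M\delta$. Each point of this ball gets much closer to the set, so it lies in $O(\lambda)$ such balls. Hence any collection of added points has length at most $O(\lambda/M)$ times the measure of the union of their balls.

Let $T_1$ be a closure of $J$ for $\mu'$ and $M_1$. It does not depend on the state. Let $\nu$ place the fixed cost of each regular object and token at its center, the length of each leg at its tail, and the cost of each point at that point. By~\eqref{eq:budget}, $\nu(S)=O(B)$. Let $T$ be a closure of $T_1$ for $\mu'+\nu$ and $M_2$. Then
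\[
\len(T_1\setminus J)=O(\lambda B/M_1),\quad \len\big((T_1\setminus J)\cap Z_5\big)=O(\lambda\eta^3B/M_1),\quad \len(T\setminus T_1)=O(\lambda B/M_2).
\]
The second bound holds because the balls of these points lie in $Z_7$. This proves~\eqref{eq:short}.

Call $u$ \emph{exposed} if $d(u,T)<10^{-3}d(u,J)$. Choose a maximal set of exposed points $u$ with disjoint balls $B(u,g(u)/4)$. The balls $B(u,g(u))$ then cover all exposed points. By~\eqref{eq:len}, each of the small balls holds length $\Omega(g(u))$ of $T\setminus J$. We have $a(u)\le M_0g(u)$ unless $u\in Z$, and always $a(u)\le M^+g(u)$. So by~\eqref{eq:short}, the spots with exposed centers have negligible cost. Call $u$ \emph{disturbed} if $d(u,T)<10^{-3}d(u,T_1)$. Since $T_1$ is closed, the same argument shows that the disturbed points have $\mu'$-weight $O(M_1\len(T\setminus T_1))$, which is negligible.

\textbf{The values $a^*$ and $E^*$.} A level $j'$ is \emph{low} for $C\in\calc$ if $C$ is $j'$-rich and $s_{j'}\le d(x_C,T_1)/c_1$. Since $T_1$ is closed, a low level satisfies
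\begin{equation}\label{eq:low}
F^3s_{j'}\le M_1\,d(x_C,T_1),
\end{equation}
and in particular $j'<j$. Define $q_C$ and $\gamma(C)$ as before Lemma~\ref{lem:sparse}, but with the low levels in place of the rich levels below $i$. Set
\[
a^*:=\sum_{C\in\calc}r_C\big((1+1/\lambda)^{j-1}\gamma_2q_C+O(1)\gamma(C)(1-q_C)\big),\qquad
E^*:=O(K)\Big(B_0+\sum_{C\in\calc}r_C(1-q_C)\Big),
\]
rounded up, with sufficiently large constants that do not depend on $\gamma_0,\gamma_1,\gamma_2$. A cluster with a low level has coefficient $\gamma_2$ in $B$. Any other cluster has $q_C=0$, $\gamma(C)=\gamma_0$ and coefficient at least $\gamma_1$. So the claimed bound on $a^*+E^*/\kappa$ holds if $\gamma_0,\gamma_1,\gamma_2$ grow fast enough.

\textbf{The partition.} The \emph{covers} are the balls of the spots with unexposed centers, and the balls $B(y,7s_{j'})$ with $y\in Y_{j'}$ and $s_{j'}\le D(y)$. The former are tiny by the cap. The latter are tiny since $T$ is closed, which gives $F^3s_{j'}=O(M_2D(y))$. The covers have negligible total radius. The ball of a regular object, or the ball $B(x_C,r_C)$ of a cluster, is covered if it lies in a cover of at least its radius. The other such balls and the covers are primary. As $T$ is closed, the hypothesis of Lemma~\ref{lem:partition} holds.

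Consider a cluster with a low level. If $d(x_C,T)\ge10^{-4}d(x_C,T_1)$, then it is covered by~\eqref{eq:low}. Otherwise all its points are disturbed. Hence $W'=O(B)$, and up to a negligible term,
\begin{equation}\label{eq:W}
W\le b+\sum_{C\in\calc}r_C(1-q_C).
\end{equation}

\textbf{The candidates.} We turn each cell $Q$ into a candidate, using its local hub, edges and legs. By P1 and P2, every cut regular object is tied or, for large $K$, dissolvable. Consider a cluster $C$ that meets $Q$ but is not contained in it. If it is tied, we allot $C\cap Q$ to a new bare pool $(x_C,2r_C)$. Otherwise we allot $C\cap Q$ to a pool of price $O(r_C)$ given by P1. We allot each $u\in S_0\cap Q$ to a pool of price $O(s(u))$. The places in virtual and hub pools cost $O(\mu'(Q))$, and over all cells they cost $O(W+B_0)$.

If $|Q|=1$, the content has cost $0$. Otherwise we draw it from the distribution of Lemma~\ref{lem:sparse}, whose hypothesis holds as $T$ is closed. Each point of $Y_{j'}(Q)$ with $j'<i$ is the center of a cover. So by P4, the terms $F^2s_{j'}|Y_{j'}(Q)|$ have a negligible expected sum, and in one cell they sum to $O(D)$. Moreover, $t^*$ is at most $\eta$ times the radius of any virtual or hub pool, and the at most $F$ other portals have at most $U$ places each. Hence the terms $\err$ have a negligible expected sum, and the content of $Q$ has expected cost $O(\mu'(Q)+D)$.

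A cell with base $x$ is \emph{plain} if $x\notin Z_3$ and $d(x,T)\ge10^{-4}d(x,T_1)$. For $|Q|>1$ we distinguish two cases.
\begin{itemize}[noitemsep]
\item If $Q$ is plain, then $\mu'(Q)=O(M_1D)$. We condition on the content costing at most $M^+D$. For $C\subseteq Q$, the rich levels below $i$ are exactly the low levels: a level $j'<i$ has $s_{j'}=O(D/\lambda)$, and a low level has $t_{j'}<D$ by~\eqref{eq:low}. So the two definitions of $q_C$ and $\gamma(C)$ agree.
\item If $Q$ is not plain, then $\mu'(Q)=O(M_2D)$. We condition on the content costing at most $M_2D/\eta$ and declare it bare. All points of $Q$ are disturbed or lie in $Z_7$, so these contents have negligible expected total cost.
\end{itemize}
The conditioning multiplies expected costs by $1+O(\eta)$.

The bounds on the deep cost of useful candidates now hold. So does the bound on the volume, by P2 and because $T$ is closed. For a cell $\{v\}$ with $v\in T$ we use instead that $v$ is the tail of at most one leg and that no move of the third kind decreases $\Psi$. The expected total volume is $O(B)$. T2 and T3 hold by construction. If a candidate is not remote, the spots that meet its cell have radius $O(M^+D/F)$. By P1 their objects are not dissolvable, which gives T4.

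\textbf{The total value.} Since the cells partition $S$, we have $\sum\Delta w\le w^*-w$. The cost of every point and of every leg is subtracted once. Consider a regular object and the cell of its center. The object lies in the cell, is dissolvable, or is tied. So at least half of the weighted fixed cost of each bare object is subtracted, unless it is tied. By P3 and P4, all but a negligible part of $a$ is subtracted in expectation. Up to negligible terms, Lemma~\ref{lem:sparse} therefore gives
\[
\mathbb E\Big[\sum\Delta a\Big]\le a^*-a .
\]
For $\Delta E$ we use P3. A tied ball of radius $r$ causes a loss of at most $4Kr$, and the hubs and edges have weight at most $2K$. For large $K$, these terms and the legs together cost at most $KW/10$. With~\eqref{eq:W} and~\eqref{eq:kappa}, up to negligible terms,
\[
\mathbb E\Big[\sum\Delta E\Big]\le-\frac{Kb}2-\ell+\frac{KW}{10}+O(W+B_0)+O(K)\sum_{C\in\calc}r_C(1-q_C)\le E^*-\kappa E .
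\]
The negligible terms, including $2\eta\sum\vol$, are at most $\beta$. So there is an outcome with
\[
\sum(\val-\eta\theta\cdot\vol)\ge w-w^*+\theta_a(a-a^*-2\beta)+\theta_E(\kappa E-E^*-2\beta)+\theta\beta .
\]
Let $e^y$ and $e^z$ be the two exponentials in $\Psi$. The two middle terms equal $e^y(y+3)\ge e^y-\frac14$ and $e^z(\kappa z+3)\ge e^z-\frac14$. So the right side is at least $\Psi-w^*-\frac12+\theta\beta\ge\theta\beta$. The tests are the candidates with $\val>\eta\theta\cdot\vol$.
\end{proof}

\section{\label{apx:partition}Proof of Lemma~\ref{lem:partition}}

Carving cells directly at scale $D$ would make the legs cost $O(W\log M_2)$. To remove this factor, we pass to smaller scales wherever the balls are crowded, and we let the local hubs follow.

Let $\Lambda:=\lfloor\log_2M_2\rfloor$, $\epsilon:=G^{-2}$, and $D_l(x):=2^{-l}D(x)$ for \emph{depths} $0\le l\le2\Lambda$. Within distance $10^{p+7}D(x)$ of $x$, the function $D$ changes by less than one percent, so we omit its argument. Balls of radius $0$ are never cut, and we ignore them.

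\textbf{Parents.} The parent of a covered ball is the primary ball given for it. For $\sigma=1,2,4,\dots$ we do the following. While some $B(x,\sigma)$ contains parentless balls of radius at most $\sigma$ with total radius at least $2\sigma$, we add $B(x,\sigma)$ as a new ball and make it their parent. The added balls have total radius at most $W$. The same holds within each subtree, so the local bound $O(M_2D)$ extends to them. Let $r^+$ denote the radius of the parent of a ball, or $\infty$ if it has none. By construction,
\begin{equation}\label{eq:blob}
\text{the balls in $B(x,\sigma)$ with $r\le\sigma<r^+$ have total radius less than $2\sigma$.}
\end{equation}
(We apply this only to balls that are not covered.) A ball is \emph{$l$-small} if $r<\epsilon D_l$ at its center. It is \emph{$l$-active} if it is $l$-small and has no $l$-small parent. Covered balls are small at all depths and never active.

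\textbf{Seeds.} A point $x$ is \emph{$l$-crowded} if the $l$-active balls that meet $B(x,10D_l)$ have total radius at least $GD_l$. The \emph{seeds} of depth $l$ are a maximal set of $l$-crowded points at pairwise distance more than $30D_l$. By~\eqref{eq:blob}, at least half of the radius counted for a seed comes from balls with $\epsilon D_l/2\le r^+\le10^3D_l$. A ball has this property at $O(\log G)$ depths, and at each depth it is counted for at most one seed. Hence
\begin{equation}\label{eq:seeds}
\sum_{l}\ \sum_{\text{seeds of depth }l}D_l=O(W\log G/G).
\end{equation}
We retain all seeds of depth $0$. We retain a seed of depth $l\ge1$ if a retained seed of depth $l-1$ is within distance $200D_l$, and we call one such seed its \emph{predecessor}. Within distance $10^4D$ of any point there are $O(M_2^3)$ seeds of each depth.

A radius around a point is \emph{good} if the corresponding ball splits at most $M_2^{10}$ balls of radius at most $D$. All random radii below are at most $10^3D$ and have density $O(M_2^2/D)$. They split $O(M_2^3)$ such balls in expectation, so they are good with probability $1-O(M_2^{-7})$.

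\textbf{Layers.} Choose $l^*$ uniformly from $\{\Lambda+1,\dots,2\Lambda\}$. For each $l\le l^*$ choose $\rho_l$ uniformly from $[40,41]$, and give each retained seed of depth $l$ the ball of radius $\rho_lD_l$. If this radius is not good for a seed, the seed instead takes an independent uniform good radius from $[42D_l,43D_l]$. Let $N_{-1}:=S$, and let $N_l$ be the part of $N_{l-1}$ covered by these balls. \emph{Layer} $l$ is $N_{l-1}\setminus N_l$, and the \emph{bottom} is $N_{l^*}$. Points in layer $l$ have depth $l$, points in the bottom have depth $l^*$, and $s(u):=D_l(u)$ for a point of depth $l$.

A crowded point of $N_{l-1}$ has a seed within distance $31D_l$, and this seed is retained. So no point of layer $l$ is $l$-crowded. The union of the balls of depth $l$ splits a set of diameter $\delta\le D_l$ with probability $O(\delta/D_l)$. Indeed, either $\rho_l$ exceeds the least value at which some seed reaches the set by only $O(\delta/D_l)$, or a redrawn ball splits the set. The latter has probability $O(M_2^3)\cdot O(M_2^{-7})\cdot O(\delta/D_l)$.

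\textbf{Pieces of a layer.} Let $\tilde S$ be the complete graph on $S$ with its edges viewed as segments. This is a geodesic space, so two intersecting balls of $\tilde S$ lie in a ball whose radius is at most the sum of theirs. A ball of $\tilde S$ meets $S$ in a union of at most two balls of $S$.

For layer $l$, start with the $l$-active balls that meet the layer and with its points as balls of radius $0$, all taken in $\tilde S$. Call a ball \emph{light} if its radius is at most $D_l/10$, and \emph{heavy} otherwise. While two or more light balls lie in a ball whose radius is at most their total radius and at most $D_l/4$, replace them by it. In the end the light balls are disjoint. Pick a point of $S$ in each heavy ball. In any order, these points remove the remaining points of the layer within an independent uniform good radius from $[D_l,2D_l]$. This gives the \emph{heavy pieces}. What remains of the layer in a light ball is a \emph{light piece}.

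Since no point of the layer is crowded, only $O(G)$ of the removals can reach an $l$-small ball that meets the layer. Such a ball lies in an $l$-active ball, so only these removals can split its part in the layer. They do so $O(Gr/D_l)$ times in expectation.

\textbf{Pieces of the bottom.} Apply Lemma~\ref{lem:carve} to the retained seeds of depth $l^*$, with $a_i=43D_{l^*}$, $h_i=10^3D_{l^*}$ and $N=M_2^4$. We condition on $\xi_i\le5\ln M_2$ and on the radius being good. The pieces have radius $O(\Lambda D_{l^*})\le D$. An $l^*$-small ball is split $O(r/D_{l^*})$ times in expectation, and the ball of a seed meets $O(1)$ pieces in expectation.

\textbf{Cells and hubs.} Each piece of layer $0$ is a cell with an empty hub, based at one of its points. All other pieces are assigned to seeds. A piece of the bottom goes to the seed that removed it. For layer $l\ge1$, give each retained seed of depth $l-1$ a radius in $[100D_l,101D_l]$ that splits $O(M_2^3)$ light balls of the layer, which exists by averaging. Fix a point in each piece, and assign the piece to the first seed that has this point within its radius. For each seed $x$ of depth $0$, the pieces assigned to seeds whose chain of predecessors ends in $x$ form one cell with base $x$. This cell lies in $B(x,10^3D)$.

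Its hub has a pool of radius $10^4D_l$ at each of these seeds of depth $l\le l^*$, and an edge from the seed to its predecessor, or to a virtual pool in the case of $x$. Further, let $y$ be a seed of depth $l^*$ whose ball meets a bottom piece of the cell. We add an edge from $y$ to the seed of that piece, and pools at $y$ with doubling radii from $10^4D_{l^*}$ up to $O(\Lambda D_{l^*})$. Then P1 holds: for $r\le D$ the pools at $y$ or along the chain of predecessors serve, and for larger $r$ the virtual pools do. The additions cost $O(\Lambda D_{l^*})$ per seed $y$ in expectation, and a given depth equals $l^*$ with probability at most $1/\Lambda$. By~\eqref{eq:seeds}, the hubs have expected cost $O(W\log G/G)$.

A cell is described by the $O(\Lambda M_2^3)$ nearby balls that define layers, pieces and the assignment, together with the light balls that the assignment splits, or with its own light ball. This gives a formula of size at most $M_2^{30}$.

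A light piece of layer $0$ whose ball has radius $r$ gets width $0$ if $r<1/2$, and otherwise the power of two in $[2r,4r)$. The other cells get the power of two in $[10^3D,2\cdot10^3D)$. Each cell of width $\rho>0$ accounts for balls of total radius $\Omega(\rho)$ near its base, and each ball is used at most twice in this way. So if $10^{p+2}\rho\ge D$, a ball of radius $10^p\rho$ contains $O(M_2)$ bases of width $\rho$. Otherwise the cells of width $\rho$ are light pieces, and such a ball contains $O(1)$ of their bases, since more would have been merged. This proves T3.

\textbf{Edges and legs.} Suppose that a cell cuts a given ball, and choose a point $u$ in their intersection, say of depth $l$. If the ball is not $l$-small, its radius is $\Omega(s(u))$. Otherwise we tie it. We buy the edges between the centers of consecutive ancestors up to its $l$-active ancestor, and from there a leg of cost $O(D_l)$, which exists by P1. These ancestors are also $l$-small and cut by the cell. For each ball, a cell buys at most one edge to its parent and at most one leg. Every ball involved is split by one of the nearby good radii, so there are at most $M_2^{15}$ of them per cell. This proves P2.

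Fix a given or added ball of radius $r$. If it meets several pieces, charge each of them to the last split that affected it. A split is charged at most twice, and only by pieces of at least its own depth. By the bounds above, at a depth $l$ at which the ball is small, it is split $O(Gr/D_l)$ times in expectation. Summing over $l$ gives P4.

A piece of depth $l$ causes an edge of length at most $r^+$ only if the parent is $l$-small, and it contributes $r$ to the tied radii only if the ball is $l$-small. The resulting geometric sums are $O(G\epsilon r)=O(r/G)$. For a covered ball they are $O(\eta r)$, since its parent is tiny. Together with the hubs, this is at most $W/100+O(\eta W')$ for large $G$.

A piece of depth at least $l$ causes a leg of cost $O(\min\{D_l,r^+/\epsilon\})$, and covered balls have no legs. So the splits of depth $l$ cause expected cost $O(Gr)\min\{1,r^+/(\epsilon D_l)\}$. Depth $0$ and the depths with $r^+\le10^3D_l$ contribute $O(Gr\log G)$ in total. At any other depth $l$, the ball can be split only if it meets the ball of a seed of depth $l-1$. By~\eqref{eq:blob}, the $l$-small balls with $r^+>10^3D_l$ that do so have total radius $O(D_l)$ per seed. With~\eqref{eq:seeds}, the legs have expected cost $O(G\log G)\cdot W$. This proves P3 and completes the proof.\qed

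\end{document}
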